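# Half-integral Max Flow with bounded-length paths: polylogarithmic gaps and approximation

Claude

*Autonomous unpublished manuscript*

**Abstract** We study Max Flow from one source to one sink when flow may use only paths of length at most $B$, in networks with integral capacities and non-negative integral lengths. For unit lengths, the gap between the continuous and integral versions is known to be $\Theta(B)$. We show that allowing half-integral path flows reduces the gap to $O(\log^3 B)$, and that allowing multiples of $1/3$ reduces it to $O(\log B)$. Neither the capacities nor the bound $B$ are violated. The proofs give deterministic polynomial algorithms for directed and undirected graphs. Hence the integral problem, which is NP Hard to approximate within a polynomial factor in directed networks with unit capacities, has an $O(\log^3 B)$-approximation when every capacity is at least two. We also construct, for each fixed $q\ge2$, networks where using multiples of $1/q$ loses a factor of $\Omega((\log B/\log\log B)^{1/q})$.

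**Mathematics Subject Classification** 90B10 · 90C27 · 68W25

## 1 Introduction

Much of the usefulness of Max Flow comes from its integrality: with integral capacities, nothing is lost by sending a whole number of units on each path. This fails when the paths must have at most $B$ arcs, as is common in telecommunications. Mahjoub and McCormick [18] asked how much of the usual theory survives this restriction. They showed that optimal solutions can need arbitrarily large denominators. They also gave a primal–dual algorithm which, together with examples of Baier et al. [3], places the integrality gap at $\Theta(B)$.

These results concern two extremes. The exact optimum needs large denominators, and denominator one loses nearly all of the flow. This paper asks what a small fixed denominator can achieve. Equivalently, we ask whether the large gap persists when every arc has room for two paths.

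There is a reason to hope that it does not. In [18] the loss of integrality is traced to the failure of Hoffman's crossing axiom [15], under which one may switch from a path to any path that crosses it. Bounded-length paths keep half of this property. If two of them meet and we exchange their second parts, then the total length is unchanged, and so at least one of the new walks is still short. General rounding methods for packing problems ignore this structure, and give a gap of $O(B^{1/q})$ for denominator $q$.

We show that for one source and one sink the gap is $O(\log^3B)$ for denominator two, and $O(\log B)$ for every larger denominator. The bounds hold for any integral capacities and non-negative integral lengths, and every path that we produce has length at most $B$. Denominator two is best possible for a result of this kind. We also show that no fixed denominator gives a constant gap. Thus the worst-case gap is $(\log B)^{\Theta(1)}$ for every fixed $q\ge2$, although we do not determine the exponent.

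Section 2 gives the model and the lower bound. Section 3 shows that all the arcs on which a path can save length lie on a few disjoint paths, and shares these savings out by superimposing three ordinary flows. Section 4 contains the main argument, which merges two of the three flows into one.

## 2 Path flows with small denominators

### 2.1 The formal model

Let $\mathcal N=(N,E)$ be a directed network with $n$ nodes, $m$ arcs, source $s$ and sink $t$. Arc $e$ has an integral capacity $u_e\ge1$ and an integral length $\ell_e\ge0$. The model of [18] has $\ell\equiv1$. For a vector $a$ on the arcs and a walk or arc set $Q$, we write $a(Q)$ for the sum of $a$ over $Q$.

Given an integer $B\ge2$, call an $s$–$t$ walk $Q$ *short* if $\ell(Q)\le B$. Let $\mathcal P(B)$ be the set of short paths, which we assume is non-empty. *Maximum $B$-Path Flow* is the problem

$$
\begin{aligned}
(\text{Max }B\text{PF})\qquad \max\ &\sum_{P\in\mathcal P(B)}x_P\\
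\text{s.t. }&\sum_{P\ni e}x_P\le u_e &&\text{for all } e\in E\\
&x_P\ge0 &&\text{for all } P\in\mathcal P(B).
\end{aligned}
$$

Let $Z$ be its optimal value, and let $Z_q$ be the optimal value when each $x_P$ must be a multiple of $1/q$. The case $q=1$ is Int Max $B$PF. A *$q$-packing* is a multiset of short paths using each arc $e$ at most $qu_e$ times, so the largest $q$-packing has size $qZ_q$. Since a short walk contains a short path, it is enough to pack walks. Throughout we put

$$L=1+\lceil\log_2(B+1)\rceil .$$

Our upper bounds carry over to undirected graphs. Replace an edge between $i$ and $j$ by a new arc $a\to b$ with the same length and capacity, and add arcs $i\to a$, $j\to a$, $b\to i$, $b\to j$ with that capacity and length zero. Node capacities are handled by splitting nodes in the usual way.

Our algorithms round a feasible solution $x$, given as a list of paths with rational flows. For unit lengths an optimal $x$ can be computed in polynomial time [18, Theorem 3.1]. For general lengths there is a fully polynomial approximation scheme that respects the bound $B$ [1,2].

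When rounding we may assume that all capacities are one. Indeed, suppose that $x$ has value $v$ and uses $p$ paths. If $v\ge2p$, then rounding each $x_P$ down gives a 1-packing of size at least $v/2$. Otherwise we can reduce each $u_e$ to at most $2p$, and replace $e$ by $u_e$ parallel arcs. Lay the amounts $x_P$, $P\ni e$, end to end in $[0,u_e]$, and give one unit interval to each copy of $e$. This splits each path into only polynomially many paths.

### 2.2 Review of related work

Packing short paths goes back to Lovász et al. [17]. Itai et al. [16] and Bley and Neto [6] study its complexity for small $B$. For directed networks with unit capacities, Guruswami et al. [13] show that the problem with one source and one sink is NP Hard to approximate within $m^{1/2-\varepsilon}$. Baier et al. [3] give examples with unit lengths and $Z/Z_1=\Omega(B)$, and Mahjoub and McCormick [18] prove that $Z/Z_1\le B$ for unit lengths. Haeupler et al. [14] compute nearly optimal flows that are averages of $\tilde O(B)$ integral flows, and obtain fast $\tilde O(B)$-approximations for the integral problem.

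With unit lengths, each column of (Max $B$PF) has at most $B$ non-zeros. Randomized rounding for such programs gives $Z/Z_q=O(B^{1/q})$, see Bansal et al. [4] and the earlier work of Baveja and Srinivasan [5]. We know of no published bound that is subpolynomial in $B$ for a fixed $q$. The difficulty lies in keeping the bound $B$ exactly. If length $2B$ is allowed, then a min cost flow and Markov's inequality already give $\Omega(Z)$ paths.

The closest analogue of our result concerns many source-sink pairs with no length bound. There Chuzhoy and Li [8] obtain a polylogarithmic gap in undirected graphs when each edge may be used twice. In directed graphs that gap remains polynomial for every fixed congestion, by Chuzhoy et al. [7]. Taking $B=n$ shows that our theorems cannot extend to many pairs in directed graphs.

We borrow two tools. The circulation in Lemma 3.1 is the one that Ford and Fulkerson [11] use for dynamic flows. Lemma 4.3 adapts the use of stable matchings [12] to splice two systems of paths, as in Conforti et al. [10] and in [8]. Also, the nested gadgets of the next section are in the spirit of lower bounds for congestion minimization, such as that of Chuzhoy and Naor [9].

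### 2.3 Some examples where every fixed denominator fails

Fix integers $q,d\ge2$. We define gadgets $H_q,\dots,H_0$, each with an entry and an exit. Gadget $H_q$ is a single arc of capacity one. For $r=q,\dots,1$, gadget $H_{r-1}$ has a new entry $a$, a new exit $b$, and $d^r$ copies of $H_r$, where copy $c$ has entry $a_c$ and exit $b_c$. These are joined by

- *connectors* $a\to a_1$, $b_c\to a_{c+1}$ for $c<d^r$, and $b_{d^r}\to b$, each of capacity $d^q$;
- *jumps of type $r$*, namely $a\to a_c$ and $b_c\to b$ for every $c$, each of capacity one.

The arcs of a gadget that are not jumps form a path from its entry to its exit, which we call its *rail*.

Put $T=d^q$. Network $\mathcal N_{qd}$ has $T$ copies of $H_0$, called *stages* $0,\dots,T-1$. The exit of stage $i$ is the entry of stage $i-1$, and the exit of stage 0 is $t$. There is an arc of capacity one from $s$ to the entry of each stage $j$, and a path that starts with this arc has *index* $j$.

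An *$r$-group* consists of all indices $j$ with a given value of $\lfloor j/d^r\rfloor$. For $j\ge i$, the *rank* in stage $i$ of a path of index $j$ is the least $r\ge 0$ such that $i$ and $j$ are in the same $r$-group. For $r\ge1$, this rank is at least $r$ iff

$$j\ge\tau(i,r):=d^{r-1}\left(\lfloor i/d^{r-1}\rfloor+1\right).$$

Let $W=m+1$ and $B=W^T$. Rail arcs have length 1, jumps of type $r$ in stage $i$ have length $W^{\tau(i,r)}$, and the arc from $s$ to stage $j$ has length $B-W^{j+1}+1$. A path of index $j$ is then short iff all its arcs after the first have length at most $W^j$. In other words, *a path is short iff in each stage it uses only jumps whose type is at most its rank.*

**Theorem 2.1** *Network $\mathcal N_{qd}$ has $Z/Z_q\ge d/(5q(q+1))$. Hence for each fixed $q\ge2$ and all large $B$ there are networks with unit lengths and $Z/Z_q=\Omega((\log B/\log\log B)^{1/q})$.*

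*Proof* We define one short path of each index $j$. In stage $j$ it follows the rail. In a stage where it has rank $r\ge1$ it also follows the rail, except that in each copy of $H_{r-1}$ it jumps to copy number $1+(j\bmod d^r)$ of $H_r$, follows the rail of that copy, and jumps to the exit. In a given stage, paths of rank $r$ have different indices modulo $d^r$. Thus each arc of capacity one is on at most $q+1$ of these paths, and so $Z\ge T/(q+1)$.

Now take any $q$-packing, and let $n_r(i)$ be the number of its paths that have rank $r$ in stage $i$. We claim that if it contains a path of index $i$, then

$$n_r(i)\le4qd^{r-1}\quad\text{for some }r\in\{1,\dots,q\}.\tag{1}$$

Suppose not. We find nested gadgets $K_0\supset\dots\supset K_q$, where $K_r$ is a copy of $H_r$ whose whole rail is used by a path of each rank $0,\dots,r$. For $K_0$ take stage $i$, as the path of index $i$ can use no jump there.

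Suppose that $K_{r-1}$ has been found. A path through stage $i$ that misses $K_{r-1}$ must, for some $1\le r'<r$, use one of the $2d^{r'}$ jumps of type $r'$ in $K_{r'-1}$. At most $2q\sum_{r'=1}^{r-1}d^{r'}\le4qd^{r-1}$ paths do this. So some path of rank $r$ passes through $K_{r-1}$, and hence through one of its copies of $H_r$, which we take as $K_r$. All jumps in $K_r$ have type greater than $r$, so this path follows the rail of $K_r$. The paths found earlier do so as well. In the end the arc $K_q$ is used $q+1$ times, a contradiction.

Fix $r$ and an $r$-group. Consider the paths of the packing whose index lies in this group and satisfies the inequality in (1) for this $r$, and let $i$ be the smallest such index. Each of these paths is either counted by $n_r(i)$, or is among the at most $qd^{r-1}$ paths with index in the $(r-1)$-group of $i$. So there are at most $5qd^{r-1}$ of them. Summing over the $T/d^r$ groups and over $r$ shows that the packing has size at most $5q^2T/d$. Thus $Z_q\le5qT/d$.

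For fixed $q$ the number $m$ is polynomial in $d$, and so $\log B=\Theta(d^q\log d)$. Intermediate values of $B$ are obtained by lengthening the arcs out of $s$. All lengths are positive, so subdividing the arcs gives unit lengths. □

## 3 Rounding with denominator three

From now on all capacities are one, and $x$ is a feasible solution to (Max $B$PF) of value $v>0$.

### 3.1 Gains and losses

Given node potentials $\pi$, define the *gain* and the *loss* of an arc $e=i\to j$ by

$$\lambda_e=\max(0,\ \pi_j-\pi_i-\ell_e),\qquad \sigma_e=\max(0,\ \ell_e-\pi_j+\pi_i).$$

Every walk $Q$ from a node $i$ to a node $j$ satisfies

$$\lambda(Q)-\sigma(Q)=\pi_j-\pi_i-\ell(Q).\tag{2}$$

**Lemma 3.1** *In polynomial time we can find integral potentials with $0=\pi_s\le\pi_i\le\pi_t=B+1$ for all $i$, and a set $\mathcal S_0$ of arc-disjoint short paths, such that every arc with positive gain lies on a path of $\mathcal S_0$, and no arc with positive loss does.*

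*Proof* Add an arc $t\to s$ of cost $-(B+1)$ and infinite capacity, and give the other arcs costs $\ell$. Compute an integral min cost circulation, and integral optimal potentials with $\pi_s=0$. Since a short path exists, the new arc carries flow, and so $\pi_t=B+1$. Complementary slackness gives $\pi_j-\pi_i\le\ell_e$ on empty arcs and $\pi_j-\pi_i\ge\ell_e$ on full arcs.

Decompose the full arcs into $s$–$t$ paths and cycles. On a cycle, $\pi$ is constant and $\ell$ is zero. Hence all arcs off the paths have gain zero, and all arcs on the paths have loss zero. Along each path $\pi$ is non-decreasing from 0 to $B+1$, so both statements stay true when we truncate $\pi$ to $[0,B+1]$. By (2) each path $S$ has length $B+1-\lambda(S)$. Let $\mathcal S_0$ consist of those with $\lambda(S)\ge1$. □

Fix these potentials and put $h_0=|\mathcal S_0|$. By (2), an $s$–$t$ walk is short iff its gain exceeds its loss. If $h_0>v/2$, then $\mathcal S_0$ itself is a large enough packing for both Theorems 3.4 and 4.5. So we assume that $h_0\le v/2$.

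### 3.2 Restricting to one scale

For integers $\Delta\ge1$ and $0\le\theta<2\Delta$, define the *block* of node $i$ to be $\beta_i=\lfloor(\pi_i+\theta)/(2\Delta)\rfloor$. Note that $0=\beta_s\le\beta_i\le B$.

**Lemma 3.2** *In polynomial time we can find $\Delta$, $\theta$, and a subset of the paths of $x$ carrying flow at least $v/(4L)$, such that each path $P$ in the subset has $\Delta/2<\lambda(P)\le\Delta$ and $\sigma(P)<\Delta$, and $\beta$ is non-decreasing along $P$.*

*Proof* We have $\sum_Px_P\lambda(P)\le\lambda(E)\le h_0(B+1)\le v(B+1)/2$. Thus the paths with $1\le\lambda(P)\le B$ carry flow at least $v/2$. Classify them by the power of two $\Delta$ with $\Delta/2<\lambda(P)\le\Delta$. There are at most $L$ classes, so one carries at least $v/(2L)$. Its paths are short, and hence have $\sigma(P)<\Delta$.

An arc $e=i\to j$ has $\beta_j<\beta_i$ for at most $\max(0,\pi_i-\pi_j)\le\sigma_e$ of the $2\Delta$ values of $\theta$. So each path of the class is non-decreasing for at least half of these values, and some $\theta$ keeps half of the flow. We need only try $\theta=0$ and the at most $n$ values where a node changes block. □

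We now discard the other paths of $x$, and delete all arcs along which $\beta$ decreases. This does not affect $\mathcal S_0$. Define the *reward* and the *worth* of arc $e$ by

$$\rho_e=\lambda_e\sum_{P\ni e}x_P,\qquad w_e=\rho_e-\sigma_e,$$

and put $R=\rho(E)=\sum_Px_P\lambda(P)$. Then

$$0\le\rho_e\le\min(\lambda_e,\Delta)\qquad\text{and}\qquad R\ge\frac{v\Delta}{8L}.\tag{3}$$

The paths of $\mathcal S_0$ have total reward and total worth both equal to $R$. Since $w\le\lambda-\sigma$, equation (2) gives three facts:

- **(W1)** An $s$–$t$ walk of positive worth is short.
- **(W2)** A cycle has worth at most zero.
- **(W3)** A walk inside one block has worth less than $2\Delta$.

The point of counting reward instead of gain is that arcs with large total reward are well connected to both $s$ and $t$. By a *head of* an arc set $A$ we mean the head of some arc in $A$.

**Lemma 3.3** *Let $A_1,\dots,A_p$ be disjoint arc sets with $\rho(A_i)\ge G\ge\Delta$ for all $i$.*

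*(a) There is a flow out of $s$ that delivers one unit in total to the heads of each $A_i$, puts at most $\Delta/G$ on each arc, and has $\sigma$-cost at most $p\Delta$.*

*(b) In polynomial time we can find $p$ arc-disjoint paths of total loss at most $p\Delta$, where path $i$ goes from $s$ to a head of $A_i$. The same holds with path $i$ going from a head of $A_i$ to $t$.*

*Proof* For each $i$, each $e\in A_i$ and each $P\ni e$, send $x_P\lambda_e/\rho(A_i)$ units along $P$ from $s$ to the head of $e$. For fixed $i$ these amounts sum to one. For fixed $P$ they sum to at most $x_P\lambda(P)/G\le x_P\Delta/G$, which gives the bound on arc flows. Every subpath used has loss less than $\Delta$. This proves (a).

For (b), attach to the heads of each $A_i$ a new sink of demand one, and apply the integrality of min cost flows to (a). For paths to $t$, use the part of $P$ after $e$ instead. □

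### 3.3 Superimposing three flows

To *cut a path at reward $G$*, where $G\ge\Delta$, we repeatedly remove its shortest initial part having reward at least $G$. The parts removed are its *segments*, and by (3) each has reward less than $G+\Delta$. What is left is its *remainder*, which has reward less than $G$.

**Theorem 3.4** *Given a feasible solution to (Max $B$PF) of value $v$, we can find a 3-packing of size at least $v/(432L)$ in polynomial time.*

*Proof* Cut each path of $\mathcal S_0$ at reward $5\Delta$, and group its segments into consecutive triples for as long as possible. Let $p$ be the total number of triples. Each triple, and the ungrouped part of each path, has reward less than $18\Delta$. Hence $p+h_0\ge R/(18\Delta)\ge v/(144L)$.

Apply Lemma 3.3(b) once to join $s$ to the first segment of each triple, and again to join the third segment of each triple to $t$. For at least $p/2$ triples, the two joining paths have total loss at most $4\Delta$. Link these two paths along the triple. The resulting walk contains the whole second segment, and the triple has no loss, so its worth is at least $5\Delta-4\Delta>0$. By (W1) it is short.

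These walks come from three systems of arc-disjoint paths, so they give a 3-packing. The larger of this packing and $\mathcal S_0$ has size at least $\max(p/2,h_0)\ge(p+h_0)/3$. □

## 4 Rounding with denominator two

### 4.1 Rich walks suffice

To save one of the three flows, we look for disjoint walks out of $s$ that collect their own reward. Call a walk *rich* if it starts at $s$, repeats no arc, and has worth at least $3\Delta$. It may end anywhere.

**Lemma 4.1** *From $r$ arc-disjoint rich walks we can construct a 2-packing of size at least $r/2$ in polynomial time.*

*Proof* From walk $i$ remove the longest initial part of worth at most $2\Delta$, and let $A_i$ be the set of arcs left. Then $\rho(A_i)\ge w(A_i)\ge\Delta$, and every initial part ending with an arc of $A_i$ has worth greater than $2\Delta$. Lemma 3.3(b) gives arc-disjoint paths from heads of the $A_i$ to $t$, at least $r/2$ of which have loss at most $2\Delta$. Append each of these to the corresponding initial part. The results are short by (W1), and use each arc at most twice. □

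It is easy to find many disjoint walks of large *total* worth, but a few of them might hold nearly all of it. We will show that in this case the worth can be moved onto a few paths confined to narrower ranges of blocks. By (W3) this cannot go on for more than $L$ rounds.

For $0\le j\le L-1$, a *zone of level $j$* consists of all nodes $i$ with a given value of $\lfloor\beta_i/2^j\rfloor$. The zones of one level are ordered by this value, and no arc leads to an earlier zone. The zones of level 0 are the blocks, and there is only one zone of level $L-1$.

A *system of level $j$* is a set of arc-disjoint paths, called *spines*, each lying inside one zone of level $j$. Thus $\mathcal S_0$ is a system of level $L-1$. For the rest of the paper we put

$$\eta=\frac1{25L},\qquad G=\frac\Delta\eta .$$

### 4.2 Feeding the spines

Fix a system of level $j$ with $h$ spines and arc set $X$. Cut each spine at reward $G$, and let $p$ be the number of segments. Each segment or remainder has reward less than $2G$. Since $pG\le R$, we have

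$$p\Delta\le\eta R.\tag{4}$$

The *residual network* contains each $e\in E\setminus X$ with cost $\sigma_e$, and the reverse $\bar e$ of each $e\in X$ with cost $\rho_e$. Reversed arcs lie inside zones, so no residual arc leads to an earlier zone.

**Lemma 4.2** *For all but at most $h$ of the segments we can find, in polynomial time, a residual path from $s$ to a head of that segment, such that these paths are arc-disjoint and have total cost at most $2\eta R$.*

*Proof* Let $f$ be the flow that Lemma 3.3(a) gives for the segments, so that $f\le\eta$. Put flow $f_e$ on each $e\notin X$, and flow $\eta-f_e$ on $\bar e$ for each $e\in X$. This amounts to adding to $f$ a flow of $\eta$ backwards along every spine.

To restore conservation, add for each spine an artificial arc from $s$ to its last node, and another from its first node to $s$. Give both capacity one, cost zero and flow $\eta$. We now have a flow out of $s$ that respects unit capacities and delivers one unit to the heads of each segment. By (4) its cost is at most $p\Delta+\eta\rho(X)\le2\eta R$.

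As in Lemma 3.3(b), a min cost flow computation gives an integral flow of this kind. Decompose it into $p$ simple paths and some cycles, and drop the cycles, whose costs are non-negative. No path re-enters $s$, so at most $h$ paths use an artificial arc. Drop these too. □

We call these paths *lines*. For each line, fix an arc of its segment at whose head it ends, and call this its *target*.

When a line uses $\bar e$, we intend to cancel $\bar e$ against $e$. This needs a unit of flow on the spine containing $e$, and that unit must itself come from a line. The next lemma arranges this.

A *contact* is a pair $(M,e)$ of a line and a spine arc such that $M$ uses $\bar e$ or has target $e$. In both cases $M$ visits the head of $e$. To *splice* at $(M,e)$, we discard the part of $M$ after the head of $e$, discard the spine up to and including $e$, and let $M$ continue along the rest of the spine.

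**Lemma 4.3** *Let $U$ be a zone and let $\mathcal M$ be a set of lines. In polynomial time we can splice lines of $\mathcal M$ to spines in $U$, using each line and each spine at most once, so that the following hold after the unspliced spines in $U$ are discarded.*

*(a) If the remaining part of a line of $\mathcal M$ uses an arc $\bar e$ in $U$, then $e$ has not been discarded.*

*(b) If a line of $\mathcal M$ ends in $U$ and is not spliced, then either no arc of its segment is discarded, or its segment contains the arc at which that spine is spliced.*

*Proof* Form the bipartite multigraph whose vertices are the lines of $\mathcal M$ and the spines in $U$, with one edge for each contact. Each line and each spine ranks its contacts in the order that they occur along it, preferring earlier ones. A spine arc $e$ can be in two contacts, and then the spine prefers the one using $\bar e$.

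Compute a stable matching by the algorithm of Gale and Shapley [12]: each unmatched spine proposes its contacts in order, and each line holds on to the best contact proposed to it so far. At the end, for every contact outside the matching, either its line or its spine is matched by a contact that it prefers. Splice at the matched contacts.

In (a), the contact $(M,e)$ is not matched, and $M$ has no earlier matched contact. So the spine is spliced at a contact that it prefers. By the tie-breaking rule this is at an arc strictly before $e$. In (b), the same reasoning applied to the target $e$ shows that the spine is spliced at $e$ or before it. □

### 4.3 Sweeping through the zones

**Lemma 4.4** *Given a system of level $j$ with $h$ spines and arc set $X$, we can find in polynomial time some number $r\ge0$ of arc-disjoint rich walks, ending with paths $F_1,\dots,F_r$, such that each $F_i$ lies inside one zone of level $j$ and*

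$$\sum_{i=1}^r w(F_i)\ \ge\ w(X)-6\eta R-2G(r+3h).\tag{5}$$

*Proof* Construct the lines of Lemma 4.2 and declare them all *active*. For each line, place a *token* at $s$. The worth of a token is the worth of the walk that it has followed. We process the zones of level $j$ in order, maintaining this invariant: each active line has its own token, which is at the first node of the line in an unprocessed zone and has worth less than $4\Delta$.

*Processing a zone.* Let $U$ be the next zone, and let $\mathcal M$ be the set of active lines that meet $U$. Each of them meets $U$ in a subpath that starts at its token. Apply Lemma 4.3. Each line of $\mathcal M$ now gives a route inside $U$ from its token to an *end*. For a spliced line the end is the last node of its spine, and for an unspliced line it is the last node of the line in $U$.

By Lemma 4.3(a), for each reversed arc $\bar e$ on these routes, $e$ is also on one of the routes. Cancel all such pairs. What is left is a set $Y_U\subseteq E$ of arcs inside $U$, forming a 0–1 flow from the $|\mathcal M|$ tokens to the $|\mathcal M|$ ends. Decompose $Y_U$ into cycles and $|\mathcal M|$ simple paths, possibly without arcs, that match the tokens to the ends. A token need not be matched to the end of its own line. Move each token along its path, and then apply the first of the following rules that fits.

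1. If the token has worth at least $3\Delta$, it stops. Its walk is one of our rich walks, and the path that it just followed in $U$ is the corresponding $F_i$.
2. If the token was matched to the end of an unspliced line that leaves $U$, it follows the arc on which this line leaves $U$. It becomes the token of this line, which stays active.
3. Otherwise the token stops.

The other lines of $\mathcal M$ become inactive. An arc has worth at most $\Delta$, so Rule 2 preserves the invariant. The sets $Y_U$ lie in different zones, and the arcs used in Rule 2 are distinct arcs of $E$ between zones. Hence no arc is used twice by the tokens.

*The discarded reward.* Let $D\subseteq X$ be the set of discarded spine arcs. Call a line *lost* if it is spliced, or if it becomes inactive before the zone of its target is processed. At most $h$ lines are spliced. Each other lost line had the token matched to its end stopped by Rule 1. So at most $h+r$ lines are lost.

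By Lemma 4.3(b), each arc of $D$ lies in one of the following:

- a segment without a line, of which there are at most $h$;
- a segment whose line is lost, of which there are at most $h+r$;
- one further piece of its spine, namely the segment or remainder where it is spliced, or its remainder if it is not spliced.

Therefore $\rho(D)\le2G(r+3h)$.

*The worth of the tokens.* The arcs of the sets $Y_U$, together with those used in Rule 2, arise from $X\setminus D$ by removing some arcs whose reverses are on lines, and adding some forward arcs of lines. Removing $e$ decreases the worth by at most $\rho_e$, and adding $e$ decreases it by at most $\sigma_e$. These are the residual costs, which total at most $2\eta R$. By (W2), omitting the cycles does not decrease the worth. So the final total worth of the tokens is at least

$$w(X)-2G(r+3h)-2\eta R .$$

On the other hand, a token stopped by Rule 3 has worth less than $3\Delta$, and the token that ends with $F_i$ has worth less than $4\Delta+w(F_i)$. There are at most $p$ tokens, so by (4) their total worth is at most $4\eta R+\sum_iw(F_i)$. Comparing the two bounds gives (5). □

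### 4.4 The algorithm

A zone of level $j\ge1$ is the union of at most two zones of level $j-1$, and a path can pass between these only once. So we can *split* a path $F_i$ into at most two paths inside zones of level $j-1$, by deleting at most one arc. Put $r_0=\eta R/G$.

> **Rounding Algorithm for Half-Integral Max $B$PF**
>
> If $|\mathcal S_0|>2r_0$, return $\mathcal S_0$
> Set $\mathcal S\leftarrow\mathcal S_0$
> For $j=L-1,L-2,\dots,0$
> &emsp;Apply Lemma 4.4 to $\mathcal S$, getting $r$ rich walks and paths $F_1,\dots,F_r$
> &emsp;If $r\ge r_0$, return the packing given by Lemma 4.1
> &emsp;If $j>0$, split each $F_i$, and let $\mathcal S$ be the set of resulting non-empty paths

**Theorem 4.5** *Given a feasible solution to (Max $B$PF) of value $v$, we can find a 2-packing of size at least $v/(10^4L^3)$ in polynomial time. In particular, $Z/Z_2=O(\log^3B)$ in every directed or undirected network with one source, one sink, integral capacities and non-negative integral lengths.*

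*Proof* The algorithm is polynomial by the preceding lemmas. By (3),

$$r_0=\frac{\eta^2R}{\Delta}\ge\frac{v}{5000L^3}.$$

Any packing that the algorithm returns has size at least $r_0/2$. So it suffices to show that it returns one.

Suppose instead that $r<r_0$ in all $L$ rounds. Then every system $\mathcal S$ has $h\le2r_0$ spines, and (5) gives

$$\sum_iw(F_i)\ \ge\ w(X)-6\eta R-14Gr_0\ =\ w(X)-20\eta R .$$

Splitting decreases the worth by at most a further $r\Delta\le r_0G=\eta R$. The first system has worth $R$. Therefore in the last round

$$\sum_iw(F_i)\ \ge\ R-21L\eta R\ =\ \frac{4R}{25}.$$

But in that round each $F_i$ lies inside one block, and so (W3) gives

$$\sum_iw(F_i)\ \le\ 2\Delta r_0\ =\ 2\eta^2R\ \le\ \frac{2R}{625}.$$

As $R>0$, this is a contradiction. □

The same results give approximation algorithms for the integral problem, with no violation of the capacities or of $B$.

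**Corollary 4.6** *If every capacity is at least two, then Int Max $B$PF has integrality gap $O(\log^3B)$ and a deterministic polynomial $O(\log^3B)$-approximation algorithm. If every capacity is at least three, both bounds improve to $O(\log B)$. For arbitrary integral capacities, $Z/Z_q=O(\log B)$ for all $q\ge3$.*

*Proof* Compute a feasible $x$ of value at least $Z/2$. If $u\ge2$, then $x/3$ is feasible for the capacities $\lfloor u_e/2\rfloor$. A 2-packing for these capacities is an integral solution for $u$, so Theorem 4.5 applies. If $u\ge3$, then $x/5$ is feasible for $\lfloor u_e/3\rfloor$, and we use Theorem 3.4. The last statement is the case of capacities $qu$. □

Nothing similar holds for the dual problem of cutting all short paths. If a fractional cut takes values in multiples of $1/q$, then its support is an integral cut of at most $q$ times its capacity. So the examples of [18] keep a gap of $\Omega(B/q)$. Thus, although flows and cuts with unit lengths both have integrality gap $\Theta(B)$, denominator two makes the gap polylogarithmic for flows and leaves it linear for cuts.
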